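\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\var}{\operatorname{var}}

\title{Smooth Label Cover is Hard with Linearly Many Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The smoothness of a Label Cover instance is the coherence of the small
dictionaries formed by the labels of its vertices. {\c{C}}ivril proved
hardness of sparse approximation from two kinds of instances. Khot's smooth
instances have perfect completeness, but use $2^{\Theta(T)}$ labels to reach
coherence $1/T$. Unique instances have coherence $0$, but are easy when
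satisfiable. We ask where, between the two, satisfiable instances stop being
hard. For every fixed soundness, we show that $\Theta(T)$ labels are
sufficient for \textsf{NP}-hardness, and necessary unless
\textsf{P} = \textsf{NP}. In terms of the number $\ell$ of labels on the
projected side, the threshold is exact: a polynomial time algorithm can beat
the random assignment by a constant under coherence $\mu$ if and only if
$\mu<1/\ell$. We also give an algorithm satisfying a fraction
$1-(2\ell-1)\mu$ of the constraints, which parallels the classical condition
$\mu<1/(2k-1)$ for sparse recovery.
\end{abstract}

\section{Introduction}
Given a bipartite graph $G(V,W,E)$, label sets $\Sigma_V$ and $\Sigma_W$, and
a projection $\Pi_e\colon\Sigma_V\to\Sigma_W$ for each edge, the \emph{Label
Cover problem} asks for an assignment $A$ of labels to the vertices such that
$\Pi_e(A(v))=A(w)$ for as many edges $e=(v,w)$ as possible. We write $\val(L)$
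for the largest fraction of the edges of an instance $L$ that can be
satisfied, and call $L$ \emph{satisfiable} if $\val(L)=1$. We refer to $V$ and
$W$ as the left and right sides. Parallel edges are allowed and isolated
vertices are not. An instance is \emph{regular} if vertices on the same side
have the same degree. Throughout,
$$
R=|\Sigma_V|,\qquad \ell=|\Sigma_W|\geq 2 .
$$
A random assignment satisfies a fraction $1/\ell$ of the edges in expectation.

Each left vertex $v$ carries a dictionary. Its coordinates are the pairs
$(e,b)$ with $e\ni v$ and $b\in\Sigma_W$, and its atom $\Phi_{v,a}$ is the
normalized indicator vector of $\{(e,\Pi_e(a)) : e\ni v\}$. The dot product of
two atoms is the probability that the two labels collide on a random edge at
$v$.

\begin{defn}
The \emph{coherence} of a Label Cover instance $L$ is
$$
\mu(L)=\max_{v\in V}\,\max_{a\neq a'}\,\langle\Phi_{v,a},\Phi_{v,a'}\rangle
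=\max_{v\in V}\,\max_{a\neq a'}\,\Pr_{e\ni v}\left[\Pi_e(a)=\Pi_e(a')\right].
$$
\end{defn}

This is the parameter that Khot introduced under the name of smoothness.

\begin{thm}[\cite{SmoothLC}]
\label{khot}
There is a constant $\gamma>0$ such that for all positive integers $u$ and
$T$, it is \textsf{NP}-hard to distinguish $\val(L)=1$ from
$\val(L)\leq 2^{-\gamma u}$ for instances with $\mu(L)\leq 1/T$,
$R=7^{(T+1)u}$ and $\ell=2^u7^{Tu}$.
\end{thm}

We take the reading of smoothness as coherence from {\c{C}}ivril
\cite{Civril}. He used Theorem~\ref{khot} to show that $k$-sparse
approximation is hard under any constant coherence. Finding the term $1/T$ to
be the obstacle to going further, he turned to Unique Games \cite{Khot-UGC},
where $\mu(L)=0$, and paid for this with the loss of perfect completeness. His
aim was to show that sparse approximation changes from easy to hard at
coherence about $1/k$. The same question can be put to the instances he starts
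from. \emph{How incoherent can a satisfiable Label Cover instance with a given
number of labels be, and still be hard?}

The earlier results that bear on this question fall into three groups.
\begin{enumerate}
\item With perfect completeness and constant label sets, the best trade-off we
know of is Theorem~\ref{khot}, which gives $R=(1/\delta)^{\Theta(T)}$ at
soundness $\delta$. Later applications use the same construction or close
variants of it \cite{FGRW,GRSW,GS}. Smooth verifiers based on low degree
polynomials \cite{HK,KS} have label sets that grow with the input, and their
reductions take superpolynomial time. On the algorithmic side, Manurangsi and
Moshkovitz \cite{MM} treat smooth instances in subexponential time.

\item Games whose labels are linear functions \cite{KhotSafra,KMS} have
projections that behave like random hash functions. They are built from linear
equations and do not have perfect completeness. If perfect completeness is
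given up, the recently announced proof of the Unique Games Conjecture
\cite{OAI-UG} gives hardness even at coherence $0$.

\item Hardness with perfect completeness was recently announced for $4$-to-$1$
games \cite{FMW} and for $2$-to-$1$ games \cite{OAI-2to1}. These statements
bound the number of collisions on an edge. They do not prevent one pair of
labels from colliding on many edges. The Rich $2$-to-$1$ Conjecture with
perfect completeness (\cite{BKM}, see \cite[Conjecture 1.17]{BKLM}) does
prevent this. It asserts hardness, with arbitrarily small soundness, when a
random edge at $v$ pairs up the $R=2\ell$ labels uniformly at random. Such
instances have coherence $1/(2\ell-1)$. To our knowledge the conjecture is
open.
\end{enumerate}

\subsection{Main Results}
Our first theorem reduces the number of labels from exponential to linear in
the inverse of the coherence. Its proof uses no hardness results beyond the
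PCP theorem and parallel repetition.

\begin{thm}
\label{thm_a}
There is an absolute constant $K$ with the following property. Let $\ell\geq2$
be an integer and let $0<\epsilon\leq 1/2$. For regular instances $L$ with
$$
|\Sigma_W|=\ell,\qquad |\Sigma_V|\leq \epsilon^{-K}\ell,\qquad
\mu(L)\leq\frac{1-\epsilon^K}{\ell},
$$
it is \textsf{NP}-hard to tell the following two cases apart:
\begin{itemize}
\item YES. $\val(L)=1$.
\item NO. $\val(L)\leq 1/\ell+\epsilon$.
\end{itemize}
Moreover, every set $\Pi_e^{-1}(b)$ has at most $\epsilon^{-K}$ elements, and
the running time of the reduction from 3SAT is a polynomial of degree at most
$\epsilon^{-K}\ell$.
\end{thm}

The second theorem shows that there is little room to improve on this.

\begin{thm}
\label{thm_b}
There are an absolute constant $\kappa>0$ and a deterministic polynomial time
algorithm which, given a satisfiable instance with $\mu(L)\leq\mu$, satisfies
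at least the following fraction of the edges:
\begin{itemize}
\item[(a)] $\dfrac{1-(R-1)\mu}{1+(R-1)\mu}$, \ if $(R-1)\mu<1$;
\item[(b)] $\dfrac{1-(2\ell-1)\mu}{1-\mu}$, \ if $(2\ell-1)\mu<1$;
\item[(c)] $\dfrac{1}{\ell}+\dfrac{\kappa(1-\ell\mu)}{\ell^2}$, \ if
$\ell\mu<1$.
\end{itemize}
\end{thm}

The condition in (b) has the same form as the condition $(2k-1)\mu<1$ under
which Orthogonal Matching Pursuit recovers $k$-sparse signals \cite{Tropp}.
Together, the two theorems answer our question.

\begin{cor}
\label{cor}
Assume \textsf{P} $\neq$ \textsf{NP}.
\begin{itemize}
\item[(i)] For an integer $T\geq2$ and $0<\delta<1$, let $R(T,\delta)$ be the
least $R$ for which it is \textsf{NP}-hard to distinguish $\val(L)=1$ from
$\val(L)\leq\delta$ when $|\Sigma_V|\leq R$ and $\mu(L)\leq1/T$. Then
$$
\frac{1-\delta}{1+\delta}\,T\;<\;R(T,\delta)\;\leq\;(2/\delta)^{K+1}\,T .
$$
\item[(ii)] Fix $\ell\geq2$ and $\mu\geq0$. Some polynomial time algorithm
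satisfies a fraction $1/\ell+\Omega(1)$ of the edges of every satisfiable
instance with $|\Sigma_W|=\ell$ and $\mu(L)\leq\mu$ if and only if
$\mu<1/\ell$.
\item[(iii)] Fix $\mu>0$, and fix $R$ larger than an absolute constant. On
satisfiable instances with $|\Sigma_V|\leq R$ and $\mu(L)\leq\mu$, the least
fraction of violated edges that can be guaranteed in polynomial time is
$\Theta(\min\{1,R\mu\})$, with absolute implied constants.
\end{itemize}
\end{cor}

Hardness at a coherence slightly \emph{above} $1/\ell$ can be obtained from
Theorem~\ref{khot} by hashing the right labels. What is new in (ii) is that
hardness reaches the threshold, and our proof of this depends on the linear
bound in (i). Our results concern the instances underlying the reductions of
\cite{Civril}; we claim no new hardness for sparse approximation itself.

\section{Motivation: The One-in-Three PCP}
We start from a game in which each projection identifies just one pair of
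labels. A \emph{formula} is a list of $n$ clauses, each an ordered triple of
literals on distinct variables. A clause is satisfied if exactly one of its
literals is true. For a clause $c$ and a position $\nu\in[3]=\{1,2,3\}$, let
$\var(c,\nu)$ be the variable in that position. For $a\in[3]$, let
$\pi_{c,\nu}(a)\in\{0,1\}$ be the value of this variable when literal $a$ of
$c$ is true and the other two are false. The two fibers of $\pi_{c,\nu}$ are
$\{\nu\}$ and $[3]\setminus\{\nu\}$.

In the \emph{$u$-fold game}, pairs $(c^1,\nu_1),\ldots,(c^u,\nu_u)$ are chosen
uniformly and independently. The left player receives the clauses $c^r$ and
answers $a\in[3]^u$. The right player receives the variables
$\var(c^r,\nu_r)$ and answers $b\in\{0,1\}^u$. They win if
$b_r=\pi_{c^r,\nu_r}(a_r)$ for all $r$. The following is standard.

\begin{thm}[\cite{Pcp,Pcp2,Feige,Raz}]
\label{base}
There are a constant $\gamma>0$ and a polynomial time reduction from 3SAT to
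formulas in which each variable occurs at most $5$ times, with the following
two cases:
\begin{itemize}
\item YES. Some assignment satisfies all the clauses.
\item NO. For every $u$, no strategy wins the $u$-fold game with probability
more than $2^{-\gamma u}$.
\end{itemize}
\end{thm}

\begin{proof}
For some constant $\beta_0>0$, it is \textsf{NP}-hard to tell whether a 3CNF
formula is satisfiable or every assignment violates at least a fraction
$\beta_0$ of it. This holds when each disjunction has three distinct variables
and each variable occurs $5$ times \cite{Feige}. Replace each disjunction
$l_1\vee l_2\vee l_3$ by the clauses $(\neg l_1,z_1,z_2)$, $(z_2,l_2,z_3)$ and
$(z_3,z_4,\neg l_3)$, with new variables $z_i$. The $z_i$ can be set so as to
satisfy all three if and only if the disjunction is true. In the NO case, the
$1$-fold game is therefore won with probability at most $1-\beta_0/9$. Now
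apply the parallel repetition theorem \cite{Raz}.
\end{proof}

Let us first explain the idea of the reduction. In Theorem~\ref{khot}, a left
vertex is a list of $(T+1)u$ clauses, and an edge replaces $u$ of them by
variables. A label records an assignment to the whole list, which is the
source of the exponential. It is natural to record only a linear hash of that
assignment, with $\log T$ bits, as is done for linear equations in
\cite{KhotSafra,KMS}. On a long list, a random hash function happens to depend
on some of the clauses through a single variable, and these clauses can be
replaced by variables at no cost. However, a game with only linear constraints
is solved by Gaussian elimination when it is satisfiable.

We therefore let a left label also record the true literals of a few clauses.
This part of the label is not linear. Each edge adds a fresh random function of
it to the hash value, so it causes no extra collisions. The size of this part
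depends only on the soundness and not on $T$. The clauses it refers to are
usually not the ones replaced by variables, and the task of the analysis is to
show that the players must nevertheless succeed when the two sets coincide.

\section{Reduction from the One-in-Three PCP}
In this section we prove the following.

\begin{thm}
\label{dyadic}
There is an absolute constant $K_0$ such that for every $0<\epsilon\leq1/2$
there is an integer $d$, with $1/\epsilon\leq d\leq\epsilon^{-K_0}$, for which
the following holds. For every power of two $T\geq2$, it is \textsf{NP}-hard
to distinguish $\val(L_0)=1$ from $\val(L_0)\leq1/T+\epsilon$ for instances
$L_0$ with $T$ right labels, $dT$ left labels, $d$-to-$1$ projections and
$\mu(L_0)=1/T$.
\end{thm}

Let $\tau=(\epsilon/4)^2$, and let $s$, $u$ and $m$ be the least positive
integers with
\begin{equation}
\label{params}
2^s\geq48\tau^{-6},\qquad 2^{-\gamma u}\leq\tau^3/4,\qquad
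m\geq4u^2T\tau^{-8}.
\end{equation}
Put $d=2^s3^u$. For a suitable $K_0$ we have
$1/\epsilon\leq d\leq\epsilon^{-K_0}$ and $um\leq\epsilon^{-K_0}T$.

Let $\Gamma=\F_2^{\log_2T}$. The elements of $J=[u]\times[m]$ are called
\emph{slots}, and we put $D=J\times[3]$. For a function $h$ on $D$ and a slot
$j$, we write $h_j$ for the function $h(j,\cdot)$ on $[3]$. A \emph{list}
$U=(c_j)_{j\in J}$ places a clause in each slot, with repetitions allowed. A
\emph{transversal} $I=(j_1,\ldots,j_u)$ picks one slot
$j_r\in\{r\}\times[m]$ for each $r$. For $t\in\Gamma^s$ and $y\in\F_2^s$, put
$t\cdot y=\sum_iy_it_i\in\Gamma$. For $g\colon D\to\F_2^s$, let
$t\cdot g\in\Gamma^D$ be the function $\xi\mapsto t\cdot g(\xi)$.

For a clause $c$ and a function $p\colon[3]\to\Gamma$, we define the
\emph{description} $[c,p]$ as follows.
\begin{itemize}
\item If $p$ takes three values, then $[c,p]$ is the pair $(c,p)$.
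\item If $p$ takes two values, then $p=q\circ\pi_{c,\nu}$ for a unique $\nu$
and a unique $q\colon\{0,1\}\to\Gamma$, and $[c,p]$ is the pair
$(\var(c,\nu),q)$.
\item If $p$ is constant, then $[c,p]$ is its value.
\end{itemize}
Whether or not $q\colon\{0,1\}\to\Gamma$ is constant,
\begin{equation}
\label{forget}
[c,\,q\circ\pi_{c,\nu}]\ \text{ is determined by $\var(c,\nu)$ and $q$.}
\end{equation}
For a list $U$ and $h\in\Gamma^D$, let $w(U,h)=([c_j,h_j])_{j\in J}$. The
instance $L_0$ consists of the following.
\begin{itemize}
\item $W$ is the set of all tuples $w(U,h)$, and $\Sigma_W=\Gamma$.

\item $V$ is the set of all $v=(U,I,h,g)$, where $U$ is a list, $I$ is a
transversal, $h\in\Gamma^D$ and $g\colon D\to\F_2^s$. The label set is
$\Sigma_V=\Gamma\times\F_2^s\times[3]^u$.

\item The vertex $v$ has one edge for each pair $(t,\rho)$, where
$t\in\Gamma^s$ and $\rho\in\Gamma^D$ vanishes outside the slots of $I$. The
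edge leads to $w(U,\,h+t\cdot g+\rho)$, and its projection is
$$
(z,y,a)\;\longmapsto\; z+t\cdot y+\rho(a),\qquad\text{where }\
\rho(a)=\sum_{r=1}^u\rho_{j_r}(a_r).
$$
\end{itemize}
The projections are $d$-to-$1$, all left degrees are equal, and the instance
has size $O(n^{um})$ for fixed $T$ and $\epsilon$.

The soundness analysis needs two lemmas. All expectations are over uniform
choices. Fix a nonzero $\eta\in\Gamma$ and put
$\chi(z)=(-1)^{\langle\eta,z\rangle}$. The characters of $\Gamma^D$ are
$$
\psi_\alpha(h)=(-1)^{\sum_{\xi\in D}\langle\alpha(\xi),h(\xi)\rangle},
\qquad\alpha\in\Gamma^D .
$$
For $x\in\F_2^D$, we write $\chi_x$ for the character with
$\alpha(\xi)=x(\xi)\eta$. We say that $x$ is \emph{valid} on $I$ if there is an
$a\in[3]^u$ such that $x_{j_r}$ is the indicator function of $\{a_r\}$ for
every $r$. Given $I$ and $f\colon\Gamma^D\to\mathbb{R}$, define
$$
S_{g,y,a}f(h)=\E_{t,\rho}\left[f(h+t\cdot g+\rho)\,
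\chi(t\cdot y+\rho(a))\right],\qquad
\|f\|_I=\E_{h,g}\,\max_{y,a}\left|S_{g,y,a}f(h)\right| .
$$
Note that $\|\cdot\|_I$ is a seminorm. The bound in the first lemma does not
involve $T$, and this is why $d$ does not depend on $T$.

\begin{lem}
\label{inner}
Let $f\colon\Gamma^D\to\{-1,1\}$. If $|\E[f\chi_x]|<\tau$ for every $x$ that is
valid on $I$, then $\|f\|_I\leq2\sqrt{\tau}$.
\end{lem}

\begin{proof}
Averaging over $t$ and $\rho$ shows that $S_{g,y,a}\psi_\alpha=\psi_\alpha$ if
\begin{equation}
\label{survive}
\sum_{\xi\in D}g_i(\xi)\alpha(\xi)=y_i\eta\ \text{ for all }i\in[s],
\qquad
\alpha_{j_r}=\eta\,\mathbf{1}_{\{a_r\}}\ \text{ for all }r\in[u],
\end{equation}
and that $S_{g,y,a}\psi_\alpha=0$ otherwise. Split the Fourier expansion of $f$
as $f_1+f_2+f_3$. Here $f_1$ consists of the characters $\chi_x$ whose
coefficients have absolute value at least $\tau$, $f_2$ consists of the
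remaining characters $\chi_x$, and $f_3$ consists of all other characters.

No $x$ appearing in $f_1$ is valid on $I$. Hence $\|f_1\|_I=0$ by
(\ref{survive}).

Each $\alpha$ appearing in $f_3$ has an entry outside $\{0,\eta\}$. For random
$g$, the $s$ sums in (\ref{survive}) are independent and uniform on the span of
the entries of $\alpha$. The set $\{0,\eta\}$ meets this span in a proper
subspace. Thus, (\ref{survive}) holds for some $(y,a)$ with probability at most
$2^{-s}$, and it never holds for two different pairs $(y,a)$. By Parseval's
identity,
$$
\|f_3\|_I^2\leq\E_g\sum_{y,a}\E_h\left(S_{g,y,a}f_3(h)\right)^2
\leq2^{-s}\,\E f_3^2\leq2^{-s}.
$$

We turn to $f_2$. Define $\bar h\in\F_2^D$ by
$\bar h(\xi)=\langle\eta,h(\xi)\rangle$, and $\bar t\in\F_2^s$ by
$\bar t_i=\langle\eta,t_i\rangle$. The characters $\chi_x$ span the functions
of $\bar h$. So $f_1+f_2$ is the conditional expectation of $f$ given $\bar h$,
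and $|f_1+f_2|\leq1$. Also $|f_1|\leq1/\tau$, since each coefficient of $f_1$
is at most $1/\tau$ times its square in absolute value. Therefore
$f_2(h)=\varphi(\bar h)$ for a function $\varphi$ on $\F_2^D$ with
$$
|\varphi|\leq2/\tau,\qquad\sum_x\hat\varphi(x)^4\leq\tau^2 .
$$
Move the expectation over $\rho$ outside the maximum, and absorb $\rho$ into
the uniform $h$. This gives
$$
\|f_2\|_I\leq\E_{\bar h,g}\max_y\left|\E_{\bar t}\,
\varphi(\bar h+\bar t\cdot g)(-1)^{\bar t\cdot y}\right| .
$$
Apply Jensen's inequality, and bound the fourth power of the maximum by the sum
of the fourth powers. With $t',t''\in\F_2^s$, and with $\bar t\cdot g$ absorbed
into $\bar h$, we get
$$
\|f_2\|_I^4\leq\E_{t',t''}\,\E_{\bar h,g}\left[\varphi(\bar h)\,
\varphi(\bar h+t'\cdot g)\,\varphi(\bar h+t''\cdot g)\,
\varphi(\bar h+t'\cdot g+t''\cdot g)\right].
$$
If $t'$ and $t''$ are linearly independent, then $\bar h$, $t'\cdot g$ and
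$t''\cdot g$ are independent and uniform on $\F_2^D$, and the inner expectation
equals $\sum_x\hat\varphi(x)^4$. The vectors $t'$ and $t''$ are dependent with
probability at most $3\cdot2^{-s}$. By (\ref{params}),
$$
\|f_2\|_I^4\leq\tau^2+3\cdot2^{-s}(2/\tau)^4\leq2\tau^2 .
$$
Altogether, $\|f\|_I\leq2^{1/4}\sqrt\tau+2^{-s/2}\leq2\sqrt\tau$.
\end{proof}

The second lemma plays the role of the covering property of
\cite{KhotSafra,KMS}. For a transversal $I$ and $\nu\in[3]^u$, let $H(I,\nu)$
be the set of all $h\in\Gamma^D$ such that, for every $r$, the function
$h_{j_r}$ is constant on $[3]\setminus\{\nu_r\}$.

\begin{lem}
\label{covering}
For every $Z\colon\Gamma^D\to[-1,1]$ and every $\nu\in[3]^u$,
$$
\E_I\left|\E_{h\in H(I,\nu)}Z(h)-\E_hZ(h)\right|\leq u\sqrt{T/m}\leq\tau^4/2 .
$$
\end{lem}

\begin{proof}
Let $Z_r$ be the expectation of $Z$ given the first $r$ of the $u$ conditions
that define $H(I,\nu)$. Fix $j_1,\ldots,j_{r-1}$, and work in the probability
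space conditioned on the first $r-1$ conditions. For $j\in\{r\}\times[m]$, let
$X_j$ be the indicator of the event that $h_j$ is constant on
$[3]\setminus\{\nu_r\}$. These $m$ events are independent and have probability
$1/T$. So the functions $TX_j-1$ are orthogonal, with squared norm $T-1$. The
inner product of $Z$ with $TX_j-1$ is the value of $Z_r-Z_{r-1}$ when $j_r=j$.
By Bessel's inequality, the squares of these $m$ values sum to at most $T$.
Hence $\E_{j_r}|Z_r-Z_{r-1}|\leq\sqrt{T/m}$. Summing over $r$ gives the first
inequality, and (\ref{params}) gives the second.
\end{proof}

\emph{Proof of Theorem \ref{dyadic}:}
\begin{itemize}
\item \textit{Completeness:} Fix an assignment $\sigma$ satisfying the formula,
and let $\sigma(c)\in[3]$ be the position of the true literal of $c$. The
value $p(\sigma(c))$ is determined by $\sigma$ and the description $[c,p]$.
Indeed, if $p=q\circ\pi_{c,\nu}$, then it is $q$ applied to the value of
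$\var(c,\nu)$. We can therefore give $w(U,h)$ the label
$\sum_jh_j(\sigma(c_j))$. We give $(U,I,h,g)$ the label $(z,y,a)$ with
$$
z=\sum_{j\in J}h_j(\sigma(c_j)),\qquad y=\sum_{j\in J}g(j,\sigma(c_j)),\qquad
a_r=\sigma(c_{j_r}).
$$
By linearity, the label of $w(U,h+t\cdot g+\rho)$ is $z+t\cdot y+\rho(a)$. So
every edge is satisfied.

\item \textit{Soundness:} Suppose that we are in the NO case of
Theorem~\ref{base}, and let $A$ be an assignment for $L_0$. Write
$A(v)=(z_v,y_v,a_v)$. The indicator of equality in $\Gamma$ is the average of
the $T$ characters of $\Gamma$, applied to the sum of the two sides. The
trivial character contributes $1/T$ to the fraction of satisfied edges. A
nontrivial character $\chi$ contributes $1/T$ times
$$
\E_{v=(U,I,h,g)}\left[\chi(z_v)\,S_{g,y_v,a_v}f_U(h)\right]
\leq\E_{U,I}\|f_U\|_I,\qquad\text{where }f_U(h)=\chi\big(A(w(U,h))\big).
$$
It suffices to fix $\chi$ and to prove that $\E_{U,I}\|f_U\|_I\leq\epsilon$.

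Let $X_U=\{x\in\F_2^D:|\E[f_U\chi_x]|\geq\tau\}$. This set depends only on $U$
and has at most $\tau^{-2}$ elements. Call $(U,I)$ \emph{good} if some
$x\in X_U$ is valid on $I$, and let $P$ be the probability that $(U,I)$ is
good. Since $\|f_U\|_I\leq1$ always, Lemma~\ref{inner} gives
\begin{equation}
\label{reduce}
\E_{U,I}\|f_U\|_I\leq P+2\sqrt\tau .
\end{equation}
Call $(U,I,\nu)$ \emph{faithful} if
$|\E_{h\in H(I,\nu)}[f_U(h)\chi_x(h)]|\geq\tau/2$ for all $x\in X_U$. For fixed
$U$ and $\nu$, apply Lemma~\ref{covering} and Markov's inequality to each
function $f_U\chi_x$ with $x\in X_U$. By the union bound, a random triple fails
to be faithful with probability at most
$\tau^{-2}\cdot(2/\tau)\cdot\tau^4/2=\tau$.

We now give a strategy for the $u$-fold game. Using shared randomness, which
does not change the value of a game, the players choose $I$ and the clauses in
the slots outside $I$. Placing the question $c^r$ in the slot $j_r$ completes a
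list $U$. Together with the positions $\nu=(\nu_1,\ldots,\nu_u)$ chosen in the
game, this gives a uniform triple $(U,I,\nu)$.

The left player knows $(U,I)$. If this pair is good, he takes the first
$x\in X_U$ that is valid on $I$ and answers the corresponding $a\in[3]^u$.
Otherwise he answers arbitrarily.

To describe the right player, we parametrize $H(I,\nu)$. Let $h'$ range over
the $\Gamma$-valued functions on the part of $D$ outside the slots of $I$, and
let $q_1,\ldots,q_u$ range over the functions $\{0,1\}\to\Gamma$. Extending
$h'$ by $h_{j_r}=q_r\circ\pi_{c^r,\nu_r}$ is a bijection from the tuples
$(h',q_1,\ldots,q_u)$ onto $H(I,\nu)$. Put
$$
F(h',q_1,\ldots,q_u)=f_U(h).
$$
By (\ref{forget}), the function $F$ is determined by the shared randomness and
the variables $\var(c^r,\nu_r)$. So the right player knows it. She samples a
character with probability equal to its squared Fourier coefficient in $F$. If
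it has the form $\psi(h')\prod_r\chi(q_r(b_r))$, with $\psi$ a character and
$b\in\{0,1\}^u$, she answers $b$. This $b$ is unique, as $\chi$ is nontrivial.
Otherwise she answers arbitrarily.

Suppose that $(U,I)$ is good and $(U,I,\nu)$ is faithful. Under the bijection,
the character $\chi_x$ of the left player takes the above form with
$b_r=\pi_{c^r,\nu_r}(a_r)$. Its coefficient in $F$ has absolute value at least
$\tau/2$, so the players win with probability at least $\tau^2/4$. It follows
that
$$
(P-\tau)\,\tau^2/4\leq2^{-\gamma u}\leq\tau^3/4,
$$
and hence $P\leq2\tau$. The right side of (\ref{reduce}) is thus at most
$4\sqrt\tau=\epsilon$.
\end{itemize}

Finally, we compute the coherence. Take distinct labels $(z,y,a)$ and
$(z',y',a')$. If $(y,a)=(y',a')$, they never collide. If $y\neq y'$, then
$t\cdot(y+y')$ is uniform on $\Gamma$. If $a\neq a'$, then $\rho(a)+\rho(a')$
is uniform on $\Gamma$. As $t$ and $\rho$ are independent, in both cases the
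labels collide with probability exactly $1/T$. \hfill $\blacksquare$

\medskip
The last paragraph says that the projections at a vertex form a universal hash
family \cite{CW}. It also says that the atoms $\Phi_{v,(z,y,a)}$ fall into $d$
groups of $T$ vectors, with the supports in each group partitioning the
coordinates, and with dot product $1/T$ between different groups. Apart from
the dimension, this is the definition of the incoherent vector system $V(T,d)$
of \cite{Civril}. There, the system is a gadget attached to the edges of an
instance. Here, the instance itself forms one at every left vertex.

\section{Reduction to an Arbitrary Number of Right Labels}
We now pass from powers of two to every $\ell\geq2$, and push the coherence
strictly below $1/\ell$. We first hash the right labels into $[\ell]$, which is
the usual alphabet reduction by concatenation (see, e.g., \cite{DH}). This
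leaves the coherence above $1/\ell$ by a term of order $\ell/T^2$. We then add
a few edges that lower it by a term of order $1/|\Sigma_V|$. The second effect
dominates because $|\Sigma_V|$ is linear in $T$.

Call a map into $[\ell]$ \emph{equitable} if the sizes of its $\ell$ fibers
differ by at most one. For $N\geq\ell$, let $\lambda(N)$ be the probability
that a uniformly random equitable map on an $N$-element set identifies two
given distinct elements.

\begin{lem}
\label{equitable}
For $N\geq\ell\geq2$, we have
$$
\frac1N+\left(1-\frac1N\right)\lambda(N)\leq\frac1\ell+\frac{\ell}{4N^2}
\qquad\text{and}\qquad
\lambda(N)\leq\frac1\ell-\frac1{4N}.
$$
\end{lem}

\begin{proof}
Let $N_1,\ldots,N_\ell$ be the fiber sizes of an equitable map. The first
expression is the probability that two independent random elements have the
same image. It equals
$\sum_i(N_i/N)^2=1/\ell+N^{-2}\sum_i(N_i-N/\ell)^2$. Numbers in an interval of
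length one have variance at most $1/4$, which gives the first bound.
Rearranging it,
$$
\lambda(N)\leq\frac1\ell-\frac{1-1/\ell-\ell/(4N)}{N-1}
\leq\frac1\ell-\frac1{4N}. \qedhere
$$
\end{proof}

Given $\ell$ and $\epsilon$, apply Theorem~\ref{dyadic} with
$\epsilon_0=\epsilon^2/8$ in place of $\epsilon$, obtaining $d$. Let
$\beta=1/\lceil2/\epsilon\rceil$, so that
$\epsilon/3\leq\beta\leq\epsilon/2$. Let $T$ be the power of two with
\begin{equation}
\label{chooseT}
2d\ell/\beta\leq T<4d\ell/\beta ,
\end{equation}
and let $L_0$ be the resulting instance. We modify it in three steps.

\begin{enumerate}
\item Replace each right vertex $w$ by the vertices $(w,\phi)$, one for each
equitable $\phi\colon\Gamma\to[\ell]$. Replace each edge $e=(v,w)$ by edges
from $v$ to all the $(w,\phi)$, with projections $\phi\circ\Pi_e$. Call this
instance $L_1$.

\item Let $\mathcal{B}$ be the set of equitable maps $\Sigma_V\to[\ell]$.
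Replace each edge of $L_1$ by $(1/\beta-1)|\mathcal{B}|$ parallel copies. For
each $v$ and each $\phi\in\mathcal{B}$, add $\deg_{L_1}(v)$ edges with
projection $\phi$ from $v$ to new right vertices of degree one. Call this
instance $L_2$. The new edges make up a fraction $\beta$ of the edges at every
left vertex.

\item Let $\Delta$ be a common multiple of the right degrees of $L_2$. Replace
each right vertex $w$ by $\deg(w)$ copies, and each edge $(v,w)$ by
$\Delta/\deg(w)$ edges from $v$ to each copy, keeping the projection. Call this
instance $L$.
\end{enumerate}

The instance $L$ is regular. The third step does not change the distribution of
the projections at any left vertex, so it preserves the coherence. It also
preserves the value, since for a fixed left assignment a best label for $w$ is
a best label for each of its copies.

We check that $\Delta$ can be taken of polynomial size. In $L_0$, the degree of
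$w$ is a fixed constant times the number of pairs $(U,h)$ with $w(U,h)=w$. The
number of pairs $(c,p)$ with a given description is $1$, or the number of
occurrences of a variable, or $n$. Each of these divides $60n$. So $\Delta$ can
be taken to be a constant multiple of $(60n)^{um}$, and $L$ has size
$O(n^{2um})$.

\medskip
\emph{Proof of Theorem \ref{thm_a}:}
\begin{itemize}
\item \textit{Completeness:} If $A$ satisfies all the edges of $L_0$, give
$(w,\phi)$ the label $\phi(A(w))$, and give each new vertex of degree one the
label required by its edge. This satisfies $L_2$, so $\val(L)=1$.

\item \textit{Soundness:} Since $T\geq d\geq1/\epsilon_0$, in the NO case we
have $\val(L_0)\leq2\epsilon_0=\epsilon^2/4$. Fix an assignment $A$ of the left
vertices. For a right vertex $w$ of $L_0$, let $P_w$ be the distribution of
$\Pi_e(A(v))$ over a random edge $e=(v,w)$ at $w$. Choosing $w$ in proportion
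to its degree, we have
$$
\E_w\|P_w\|_2^2\leq\E_w\max_bP_w(b)\leq\epsilon^2/4 .
$$
Let $P_{w,\phi}$ be the image of $P_w$ under $\phi$. Its squared Euclidean
distance from the uniform distribution on $[\ell]$ is
$\|P_{w,\phi}\|_2^2-1/\ell$. As $\lambda(T)\leq1/\ell$,
$$
\E_\phi\|P_{w,\phi}\|_2^2-\frac1\ell
=\|P_w\|_2^2+\left(1-\|P_w\|_2^2\right)\lambda(T)-\frac1\ell
\leq\|P_w\|_2^2 .
$$
The largest entry of $P_{w,\phi}$ exceeds $1/\ell$ by at most its distance from
the uniform distribution. By the Cauchy--Schwarz inequality,
$\val(L_1)\leq1/\ell+\epsilon/2$. Hence
$\val(L)\leq\val(L_1)+\beta\leq1/\ell+\epsilon$.
\end{itemize}

We now bound the coherence. Two labels that collide in $L_0$ with probability
$\mu_0\leq1/T$ collide in $L_1$ with probability $\mu_0+(1-\mu_0)\lambda(T)$.
By Lemma~\ref{equitable}, this is at most $1/\ell+\ell/(4T^2)$. On the new
edges of $L_2$, they collide with probability
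$\lambda(dT)\leq1/\ell-1/(4dT)$. Using both sides of (\ref{chooseT}),
$$
\mu(L)\leq\frac1\ell+\frac{\ell}{4T^2}-\frac{\beta}{4dT}
\leq\frac1\ell-\frac{\beta}{8dT}
\leq\frac1\ell\left(1-\frac{\beta^2}{32d^2}\right).
$$
Furthermore, $|\Sigma_V|=dT$, the fibers of the projections have size at most
$d\lceil T/\ell\rceil$, and $um\leq\epsilon_0^{-K_0}T$. The numbers $d$,
$1/\beta$ and $T/\ell$ are bounded by fixed powers of $1/\epsilon$, so all the
claims hold for a suitable $K$. \hfill $\blacksquare$

\section{Algorithms below the Threshold}
A satisfiable unique game is solved by guessing one label and propagating it.
Under small coherence, each label still propagates along most edges, but the
edges on which it stops depend on the label. We obtain a family of overlapping
partial assignments, which we combine by the rounding method of Kleinberg and
Tardos \cite{KT}.

\begin{lem}
\label{propagate}
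Let $L$ be satisfiable, with $(R-1)\mu(L)\leq\zeta<1$. An assignment satisfying
at least a fraction $(1-\zeta)/(1+\zeta)$ of the edges can be found in
polynomial time.
\end{lem}

\begin{proof}
Say that a label $a$ is \emph{alone} on $e=(v,w)$ if
$\Pi_e^{-1}(\Pi_e(a))=\{a\}$. Form a graph on the vertex-label pairs by joining
$(v,a)$ to $(w,\Pi_e(a))$ whenever $a$ is alone on $e$. A \emph{piece} is a
connected component of this graph that contains at most one pair for each
vertex. It \emph{meets} the vertices for which it contains a pair.

A satisfying assignment uses one of two joined pairs if and only if it uses the
other. It is therefore a union of pieces. Hence, by linear programming, we can
find weights $\omega_C\geq0$ on the pieces such that, for each vertex, the
pieces meeting it have total weight $1$.

For $e=(v,w)$, let $\alpha_e$ be the total weight of the pieces that contain a
pair $(v,a)$ with $a$ alone on $e$. These pieces meet both ends of $e$ and
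satisfy it. So the pieces meeting at least one end of $e$ have total weight at
most $2-\alpha_e$. By the union bound, any fixed label is alone on at least a
fraction $1-\zeta$ of the edges at $v$. Thus $\E_e\alpha_e\geq1-\zeta$.

We build an assignment by applying pieces one at a time. Applying a piece gives
its labels to those of its vertices that are still unlabeled. Call an edge
\emph{untouched} if both its ends are unlabeled, and consider the potential
$$
\Psi=\#\{\text{edges already satisfied}\}
+\sum_{e\text{ untouched}}\frac{\alpha_e}{2-\alpha_e}.
$$
Let $\Delta_C$ be the change in $\Psi$ if $C$ is applied next. An untouched
edge contributes at least
$\alpha_e-(2-\alpha_e)\cdot\alpha_e/(2-\alpha_e)=0$ to
$\sum_C\omega_C\Delta_C$, and the other edges contribute nonnegative amounts.
Pieces that meet no unlabeled vertex have $\Delta_C=0$. While some vertex is
unlabeled, the remaining pieces have positive total weight, so one of them has
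$\Delta_C\geq0$. We apply it and continue.

At the end, $\Psi$ is the number of satisfied edges. At the start, it is at
least $|E|(1-\zeta)/(1+\zeta)$, since $\alpha/(2-\alpha)$ is convex and
increasing on $[0,1]$.
\end{proof}

The next lemma is a bipartite version of H{\aa}stad's theorem that every
$2$-CSP has a nontrivial approximation \cite{Hastad}. We include a proof to
make the dependence on $R$ and $\ell$ explicit. We use the theorem of Alon and
Naor \cite{AN}: there are an absolute constant $0<\kappa_0\leq1$ and a
deterministic polynomial time algorithm which, given a bilinear form $B$, finds
sign vectors $x,y$ with
$B(x,y)\geq\kappa_0\max\{B(x',y'):\|x'\|_\infty,\|y'\|_\infty\leq1\}$.

\begin{lem}
\label{beat}
If $L$ is satisfiable, an assignment satisfying at least a fraction
$1/\ell+\kappa_0/(16R\ell)$ of the edges can be found in polynomial time.
\end{lem}

\begin{proof}
Let $x\in[-1,1]^{V\times\Sigma_V}$ and $y\in[-1,1]^{W\times\Sigma_W}$. Obtain
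$\tilde x$ and $\tilde y$ by subtracting, at each vertex, the mean over its
labels. Independently for each vertex, give $v$ the label $a$ with probability
$(1+\tilde x(v,a)/2)/R$, and give $w$ the label $b$ with probability
$(1+\tilde y(w,b)/2)/\ell$. The expected fraction of satisfied edges is
$$
\frac1\ell+\frac{\Lambda(y)}{2\ell}+\frac{B(x,y)}{4R\ell},
$$
where
$$
\Lambda(y)=\E_{e=(v,w)}\frac1R\sum_a\tilde y(w,\Pi_e(a)),\qquad
B(x,y)=\E_{e=(v,w)}\sum_a\tilde x(v,a)\,\tilde y(w,\Pi_e(a)).
$$
The indicator vectors of a satisfying assignment give
$\Lambda+B=1-1/\ell\geq1/2$. If the linear form $\Lambda$ has maximum at least
$1/4$, take a maximizer $y$ and $x=0$. Otherwise, $B$ has maximum at least
$1/4$, and we find $x,y$ with $B(x,y)\geq\kappa_0/4$. Negating both vectors if
necessary makes $\Lambda(y)\geq0$. In either case the expectation is as large
as claimed, and the method of conditional expectations finds an assignment.
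\end{proof}

\emph{Proof of Theorem \ref{thm_b}:} Part (a) is Lemma~\ref{propagate}. For the
other parts we use Plotkin's counting argument \cite{Plotkin}. By the
Cauchy--Schwarz inequality, each projection identifies at least $R^2/\ell-R$
ordered pairs of distinct labels. Averaging over the edges at a vertex gives
$R/\ell-1\leq(R-1)\mu$, that is,
$$
(R-1)(1-\ell\mu)\leq\ell-1 .
$$
If $(2\ell-1)\mu<1$, then Lemma~\ref{propagate} applies with
$\zeta=(\ell-1)\mu/(1-\ell\mu)<1$, and this gives (b). If $\ell\mu<1$, then
$R\leq\ell/(1-\ell\mu)$, and Lemma~\ref{beat} gives (c) with
$\kappa=\kappa_0/16$. \hfill $\blacksquare$

\medskip
\emph{Proof of Corollary \ref{cor}:} For the upper bound in (i), apply
Theorem~\ref{thm_a} with $\epsilon=\delta/2$ and
$\ell=\max\{T,\lceil2/\delta\rceil\}\leq2T/\delta$. For the lower bound, note
that if $R\leq T(1-\delta)/(1+\delta)$, then Theorem~\ref{thm_b}(a) satisfies
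more than a fraction $\delta$ of the edges of any satisfiable instance. Part
(ii) follows from Theorem~\ref{thm_a} and Theorem~\ref{thm_b}(c).

In (iii), Theorem~\ref{thm_b}(a) shows that a violated fraction of at most
$\min\{1,2R\mu\}$ can be guaranteed. For the converse, take $d$ from
Theorem~\ref{dyadic} with $\epsilon=1/4$, and let $R\geq2d$. Let $T$ be the
largest power of two with $dT\leq R$, so that $T>R/(2d)$ and $T\geq2$. In the
NO case, at least a quarter of the edges of $L_0$ are violated. Put
$N=\lceil1/(\mu T)\rceil$. Enlarge the right label set, and add at each left
vertex $(N-1)\deg(v)$ edges with injective projections, leading to new vertices
of degree one. Satisfiability is preserved, and the coherence becomes
$1/(NT)\leq\mu$. In the NO case, the violated fraction is at least
$1/(4N)\geq\min\{1,R\mu\}/(16d)$. \hfill $\blacksquare$

\section{Final Remarks}
Satisfiable Label Cover, like sparse approximation, is tractable under a
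coherence bound that is inverse linear in a natural size parameter, and we have
shown that a bound of this order is needed. We leave the following questions
open.
\begin{itemize}
\item The threshold for beating the random assignment is exactly $1/\ell$. The
threshold for satisfying a fraction that does not depend on $\ell$ is located
only between $1/(2\ell-1)$ and $1/\ell$. The Rich $2$-to-$1$ Conjecture with
perfect completeness would place it at the lower end. Can this be proved
unconditionally? A first step would be to bound $R(T,\delta)/T$, for large $T$,
by a constant that does not depend on $\delta$.

\item For fixed soundness, our instances have size $n^{O(T)}$, as do those of
Theorem~\ref{khot}. The dependence of the exponent on $1/\delta$ is polynomial
for us, and only logarithmic in Theorem~\ref{khot}. Can the exponent be made
independent of $T$, so that the coherence may tend to zero under a polynomial
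time reduction?

\item At coherence $(1-\theta)/\ell$ with $\theta$ small, the best advantage
over the random assignment that can be guaranteed in polynomial time lies
between $\kappa\theta/\ell^2$ and $\theta^{1/K}$, unless
\textsf{P} = \textsf{NP}. What is the right power of $\theta$, already for
$\ell=2$?
\end{itemize}

\end{document}
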